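# A Short Proof of Tightness for Robust Multicast Beamforming with at Most Three Receivers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit transmit power minimization for secondary multicast in a cognitive radio network with norm-bounded channel errors. Huang, Li, Ma and Zhang proved that a parameterized semidefinite programming (SDP) relaxation of this problem is tight when there are two receivers in total, or three receivers and at least three transmit antennas. Their argument rests on two matrix rank-one decomposition theorems. We replace both by one identity and the fact that two homogeneous linear equations in three unknowns have a nonzero solution. The proof covers up to three receivers and any number $N$ of transmit antennas, and it turns an optimal solution of the relaxation into an optimal beamformer in $O(N^3)$ operations. For positive error radii, we also reprove their comparison with the S-lemma relaxation by exhibiting the multipliers.**

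***Index Terms*—Multicast beamforming, cognitive radio, worst-case robustness, semidefinite relaxation, rank-one solutions.**

## I. Introduction

A multi-antenna transmitter in a cognitive radio (CR) network can share a band with primary users if it keeps the interference at their receivers low. When it sends a common message to several secondary receivers, choosing the beamformer is a non-convex problem. SDP relaxation was brought to multicast beamforming in [2], and to the CR setting with channel errors in [3].

Our subject is the exact solvability theorem of Huang, Li, Ma and Zhang [1, Sec. III-D]. Let there be $N$ transmit antennas, $M$ secondary receivers and $K$ primary receivers. Suppose that $M+K=2$, or that $M+K=3$ and $N\ge3$. The theorem says that the parameterized SDP relaxation in [1] is then tight, and that an optimal beamformer can be built in polynomial time from its solution.

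We first review the available arguments. For three receivers, [1] invokes [4, Theorem 2.3] to find a rank-one matrix that reproduces four inner products of the relaxed solution. That theorem needs $N\ge3$, and it implies the Au-Yeung–Poon theorem on the convexity of the joint numerical range of three Hermitian matrices [6]. For two receivers, [1] argues separately from the decomposition theorem of [5].

Less is needed. After homogenization, it suffices to find a nonzero vector at which three Hermitian forms are *nonnegative*. Two known methods supply such a vector, and either would remove the restriction $N\ge3$.

- One can compute the decomposition of [5] and select a suitable term, as in the proof of [7, Lemma 3.4]. This takes two rounds of pairwise rotations. Each rotation solves a quadratic equation, and phases must be chosen so that the second round preserves the first.
- One can apply rank reduction [8], [9] to an auxiliary SDP. This uses a perturbation of an optimal matrix, a step to the boundary of the semidefinite cone, and optimality to control the third form. A recent real analogue, proved through extreme points, is [10, Lemma 1].

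In this paper we use neither method. We take any factorization of the relaxed solution into independent vectors and merge them in a single pass. In suitable coordinates, a merge changes every Hermitian form by a *linear* function of a unit vector in $\mathbb R^3$, and three such functions can always be made nonnegative together. The coordinates are those of the classical Hopf map, or Bloch sphere, which Davis [11] and Binding [12] used for numerical ranges. Our contribution is the short argument; neither these coordinates nor the existence of the vector is new.

Section II states the problem. Section III proves the tightness theorem (Theorem 3.4), along with the other two results of [1], Lemma 3.1 and Proposition 3.2. Only Lemmas 3.1 and 3.3 enter the proof of the theorem, and both are proved here from scratch. Section IV gives two examples, and Section V concludes.

## II. System Model and Problem Formulation

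The transmitter uses a beamformer $w\in\mathbb C^N$. Its estimated channels to secondary receiver $m$ and primary receiver $k$ are $H_m\in\mathbb C^{N\times N_m}$ and $G_k\in\mathbb C^{N\times N_k'}$, with error radii $\epsilon_m,\epsilon_k'\ge0$. Secondary receiver $m$ has noise variance $\sigma_m^2>0$ and signal-to-noise target $\tau_m>0$. Primary receiver $k$ tolerates interference power $\eta_k\ge0$. Put
$$a_m=\sigma_m\sqrt{\tau_m},\qquad b_k=\sqrt{\eta_k}.$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $A\bullet B=\operatorname{tr}(AB)$ for Hermitian $A,B$.

The robust design problem [1, (2)] is
$$
\begin{aligned}
\min_w\quad&\|w\|^2\\
\text{s.t.}\quad&\min_{\|\Delta\|\le\epsilon_m}\|(H_m+\Delta)^Hw\|\ge a_m,\quad m=1,\dots,M,\\
&\max_{\|\Delta\|\le\epsilon_k'}\|(G_k+\Delta)^Hw\|\le b_k,\quad k=1,\dots,K.
\end{aligned}\tag{1}
$$
We assume $M\ge1$, since otherwise $w=0$ is optimal.

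## III. Relaxations and Exact Solution of the Robust Problem

### A. An equivalent form of the robust constraints

The inner problems in (1) have closed-form values, of a kind familiar from robust receive beamforming [13].

*Lemma 3.1:* Let $w\ne0$, $E\succ0$, $\epsilon\ge0$ and $\rho=\epsilon\|E^{-1/2}w\|$, and let $F$ be a matrix with $N$ rows. Over $\|E^{1/2}\Delta\|\le\epsilon$, the least and greatest values of $\|(F+\Delta)^Hw\|$ are $\max\{\|F^Hw\|-\rho,0\}$ and $\|F^Hw\|+\rho$.

The proof is in Appendix A. Taking $E=I$, the constraints of (1) become
$$
\|H_m^Hw\|\ge a_m+\epsilon_m\|w\|,\qquad \|G_k^Hw\|\le b_k-\epsilon_k'\|w\|,\qquad\forall m,k.\tag{2}
$$

### B. The parameterized SDP relaxation

Squaring (2) shows that $w$ is feasible for (1) exactly when $(W,t)=(ww^H,\|w\|)$ is feasible for
$$
\begin{aligned}
\min_{W,t}\quad&t\\
\text{s.t.}\quad&H_mH_m^H\bullet W\ge(a_m+\epsilon_mt)^2,\quad\forall m,\\
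&G_kG_k^H\bullet W\le(b_k-\epsilon_k't)^2,\quad\forall k,\\
&W\succeq0,\quad\operatorname{tr}W=t^2,\quad t\ge0,\quad\epsilon_k't\le b_k,\ \forall k.
\end{aligned}\tag{3}
$$
Every feasible point has $t>0$, because $a_1>0$. The feasible set is closed and $\|W\|\le t^2$ on it, so the minimum is attained whenever (3) is feasible.

Problem (3) is the relaxation [1, (12)]. There, $t$ is confined to the interval of positive numbers allowed by [1, (6), (7)], namely
$$a_m+\epsilon_mt\le t\sqrt{\lambda_{\max}(H_mH_m^H)},\qquad t\sqrt{\lambda_{\min}(G_kG_k^H)}\le b_k-\epsilon_k't.$$
These bounds imply $\epsilon_k't\le b_k$. Conversely, they follow from (3), since $\lambda_{\min}(A)t^2\le A\bullet W\le\lambda_{\max}(A)t^2$. The two feasible sets therefore agree.

### C. Comparison with the S-lemma relaxation

For a channel matrix $F$, let $L_F(W)=[\,I\ \ \operatorname{vec}F\,]^H(I\otimes W)[\,I\ \ \operatorname{vec}F\,]$. The convex relaxation [1, (16)] is
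$$
\begin{aligned}
\min_{W,\mu,\lambda}\quad&\operatorname{tr}W\\
\text{s.t.}\quad&L_{H_m}(W)+\operatorname{diag}(\mu_mI,\,-a_m^2-\mu_m\epsilon_m^2)\succeq0,\quad\forall m,\\
&L_{G_k}(W)+\operatorname{diag}(\lambda_kI,\,-b_k^2-\lambda_k(\epsilon_k')^2)\preceq0,\quad\forall k,\\
&W\succeq0,\quad\mu_m\ge0,\quad\lambda_k\le0,\quad\forall m,k.
\end{aligned}\tag{4}
$$

*Proposition 3.2:* Let $M$ and $K$ be arbitrary.

1) If all error radii are positive and $(W,t)$ is feasible for (3), then $W$ is feasible for (4) with $\mu_m=a_mt/\epsilon_m$ and $\lambda_k=-b_kt/\epsilon_k'$.
2) If $ww^H$ is feasible for (4) with some multipliers, then $(ww^H,\|w\|)$ is feasible for (3).

The proof, in Appendix B, uses neither the S-lemma nor Schur complements. Positivity of the radii is the Slater condition under which [1] applies the S-lemma, and it cannot be omitted. For example, take $N=M=1$, $K=0$, $H_1=a_1=W=t=1$ and $\epsilon_1=0$. Then the matrix in (4) has determinant $-1$ for every $\mu_1$.

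### D. Tightness for at most three receivers

The whole argument rests on the following merging step.

*Lemma 3.3:* Let $q_j(x)=x^HA_jx$, where $A_1,A_2,A_3$ are Hermitian. For any $x,y\in\mathbb C^N$ there is $(\alpha,\beta)\ne(0,0)$ such that
$$q_j(\alpha x+\beta y)\ge q_j(x)+q_j(y),\qquad j=1,2,3.$$

*Proof:* For a unit vector $(s,z)\in\mathbb R\times\mathbb C=\mathbb R^3$, put
$$\alpha=\sqrt{1+s},\qquad\beta=\sqrt{1-s}\;z/|z|,$$
reading $z/|z|$ as $1$ if $z=0$. Then $(\alpha,\beta)\neq(0,0)$ and $\alpha\beta=z$, so
$$
q_j(\alpha x+\beta y)-q_j(x)-q_j(y)=s\,\bigl(q_j(x)-q_j(y)\bigr)+2\,\Re\bigl(z\,x^HA_jy\bigr).\tag{5}
$$
The right side is real-linear in $(s,z)$. Choose a unit vector at which it vanishes for $j=1,2$. Reverse that vector, if necessary, to make it nonnegative for $j=3$. ∎

To apply the lemma, define
$$
A_m(t)=t^2H_mH_m^H-(a_m+\epsilon_mt)^2I,\qquad A_{M+k}(t)=(b_k-\epsilon_k't)^2I-t^2G_kG_k^H,\tag{6}
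$$
and pad the list with zero matrices if $M+K<3$. When $\operatorname{tr}W=t^2>0$, the first two lines of constraints in (3) say exactly that $A_j(t)\bullet W\ge0$ for all $j$.

> **Algorithm 1** Beamformer recovery for $M+K\le3$
>
> **Input:** a feasible point $(W,t)$ of (3), and the matrices $A_j=A_j(t)$.
>
> 1. Factor $W=\sum_{i=1}^rx_ix_i^H$ with $x_1,\dots,x_r$ linearly independent, and set $v=x_1$.
> 2. For $i=2,\dots,r$, replace $v$ by the vector $\alpha v+\beta x_i$ of Lemma 3.3.
>
> **Output:** $w=tv/\|v\|$.

*Theorem 3.4:* Let $M+K\le3$ and $N\ge1$. From any feasible point $(W,t)$ of (3), Algorithm 1 produces a feasible point $w$ of (1) with $\|w\|=t$, using $O(N^3)$ arithmetic operations and square roots. Consequently, (1) is feasible if and only if (3) is. If $(W^\star,t^\star)$ is optimal for (3), then the optimal value of (1) is $(t^\star)^2$, and the algorithm returns a globally optimal beamformer.

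*Proof:* Before merge $i$, the vector $v$ is a nonzero element of the span of $x_1,\dots,x_{i-1}$. It is therefore independent of $x_i$, and the merged vector is again nonzero. By Lemma 3.3, the final $v$ satisfies
$$q_j(v)\ge\sum_{i=1}^rq_j(x_i)=A_j\bullet W\ge0,\qquad j=1,2,3.$$
Scaling preserves these signs, so $(ww^H,t)$ is feasible for (3). Hence $w$ is feasible for (1).

Conversely, every feasible $w'$ of (1) gives a feasible point of (3) with objective value $\|w'\|$. The assertions on feasibility and optimality follow. Finally, step 1 is a pivoted Cholesky factorization, which costs $O(N^3)$, and each of the fewer than $N$ merges costs $O(N^2)$. ∎

This contains both cases of [1, Sec. III-D], and also the case of three receivers with $N\le2$.

Like the argument in [1], Theorem 3.4 starts from a solution of (3). In [1], that solution comes from a numerical search over $t$, for which no global guarantee is proved. For completeness, we record that standard tools supply a polynomial bound for this step. They play no part in the proof above.

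*Proposition 3.5:* Let $M+K\le3$. Suppose that $a_m,b_k,\epsilon_m,\epsilon_k'$ and the real and imaginary parts of the channel entries are rational. In polynomial time, one can decide whether (3) is feasible and, if so, compute $t^\star$ as an algebraic number. Given a rational $\zeta\in(0,1)$, one can then find $(W,t)$ with $t^\star-\zeta\le t\le t^\star$ and $t>0$ that satisfies the last line of (3) exactly and the other constraints to within $\zeta$. This takes time polynomial in the input length and $\log(1/\zeta)$.

The proof is in Appendix C. Running Algorithm 1 on this pair, with $A_j(t)+\zeta I$ in place of $A_j(t)$, gives a rank-one pair $(ww^H,t)$ with the same accuracy.

## IV. Examples

*Example 1 (tightness fails for four receivers).* Let $N\ge2$, $M=4$, $K=0$ and $\omega=e^{2\pi\mathrm i/3}$. Take the standard tetrahedral vectors
$$H_m=(1,\sqrt2\,\omega^m,0,\dots,0)^T\quad(m=1,2,3),\qquad H_4=(\sqrt3,0,\dots,0)^T,$$
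and let $a_m+\epsilon_m=\sqrt{3/2}$ for all $m$. Then $W=\operatorname{diag}(\frac12,\frac12,0,\dots,0)$ and $t=1$ are feasible for (3).

Suppose that $w$ satisfies (2) with $\|w\|\le1$. Then $|H_m^Hw|^2\ge\frac32\|w\|^2$ for every $m$. The four left sides sum to $6(|w_1|^2+|w_2|^2)\le6\|w\|^2$, so equality holds throughout. The case $m=4$ gives $|w_1|^2=|w_2|^2=\|w\|^2/2$. The other three then give $\Re(\omega^{-m}\bar w_1w_2)=0$, whence $\bar w_1w_2=0$. Thus $w=0$, contradicting (2).

*Example 2 (the feasible values of $t$ need not form an interval).* Let $N=2$, $M=K=1$, $H_1=\operatorname{diag}(3,4)$, $G_1=\operatorname{diag}(1,2)$ and $a_1=b_1=\epsilon_1=\epsilon_1'=1$. With $\theta=W_{22}/t^2\in[0,1]$, the constraints of (3) read
$$\sqrt{1+3\theta}+1\le1/t\le\sqrt{9+7\theta}-1.$$
These bounds are compatible only if $\sqrt{1+3\theta}\le1+\theta$, that is, if $\theta\in\{0,1\}$. The feasible values of $t$ are therefore exactly $1/2$ and $1/3$. This is why Proposition 3.5 does not use bisection on feasibility.

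## V. Conclusion

With at most three receivers, tightness of the parameterized relaxation follows from the linear identity (5). One construction handles all such networks, whatever the number of transmit antennas, and needs no rank-one decomposition theorem. Example 1 shows that the bound of three receivers cannot be raised for any $N\ge2$.

## Appendix

### A. Proof of Lemma 3.1

Put $u=E^{-1/2}w$ and $D=E^{1/2}\Delta$. Then $\Delta^Hw=D^Hu$ has norm at most $\rho$. Conversely, any vector $e$ with $\|e\|\le\rho$ equals $D^Hu$ for $D=ue^H/\|u\|^2$, and this $D$ has norm at most $\epsilon$. So $(F+\Delta)^Hw$ ranges over the ball with center $F^Hw$ and radius $\rho$. The stated values are the least and greatest norms on that ball. ∎

### B. Proof of Proposition 3.2

Multiples of vectors with last coordinate $1$ are dense, so semidefiniteness can be tested on the vectors $(\operatorname{vec}\Delta,1)$. Dropping the indices $m$ and $k$, the matrix inequalities in (4) are thus equivalent to
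$$\|W^{1/2}(H+\Delta)\|^2\ge a^2+\mu\bigl(\epsilon^2-\|\Delta\|^2\bigr)\quad\forall\Delta,\tag{7}$$
$$\|W^{1/2}(G+\Delta)\|^2\le b^2+\lambda\bigl((\epsilon')^2-\|\Delta\|^2\bigr)\quad\forall\Delta.\tag{8}$$

1) Write $d=\|\Delta\|$, so that $\|W^{1/2}\Delta\|\le td$. With $p=\|W^{1/2}(H+\Delta)\|$, feasibility in (3) gives $a+\epsilon t\le\|W^{1/2}H\|\le p+td$. By the Cauchy–Schwarz inequality,
$$(a+\epsilon t)^2\le(p+td)^2\le(a+\epsilon t)\Bigl(\frac{p^2}{a}+\frac{td^2}{\epsilon}\Bigr).$$
Multiplying by $a/(a+\epsilon t)$ gives (7) with $\mu=at/\epsilon$.

Similarly, put $c=b-\epsilon't\ge0$, so that $\|W^{1/2}G\|\le c$. Then
$$\|W^{1/2}(G+\Delta)\|^2\le(c+td)^2\le(c+\epsilon't)\Bigl(c+\frac{td^2}{\epsilon'}\Bigr)=b^2-\frac{bt}{\epsilon'}\bigl((\epsilon')^2-d^2\bigr).$$
This is (8) with $\lambda=-bt/\epsilon'$.

2) We follow the route mentioned in [1] after its Proposition 3.2. Put $W=ww^H$ in (7) and (8), and restrict $\Delta$ to the respective error balls. Since $\mu\ge0\ge\lambda$, we obtain the constraints of (1). By Section III-B, $(ww^H,\|w\|)$ is feasible for (3). ∎

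### C. Proof of Proposition 3.5

We combine duality with quantifier elimination, as Porkolab and Khachiyan [14] do for SDPs with few constraints. Let $\mathcal D=\{X\succeq0:\operatorname{tr}X=1\}$ and
$$\varphi(t)=\max_{X\in\mathcal D}\min_{j}A_j(t)\bullet X.$$
A value $t$ is feasible in (3) exactly when $t>0$, $\epsilon_k't\le b_k$ for all $k$, and $\varphi(t)\ge0$. By the minimax theorem, $\varphi(t)$ is the minimum of $\lambda_{\max}(\sum_jy_jA_j(t))$ over the unit simplex. Hence $\varphi(t)\ge0$ is equivalent to
$$\forall y\in\mathbb R_+^3\ \ \exists\xi\ge0:\quad\det\Bigl(\xi I-\sum_jy_jA_j(t)\Bigr)=0.$$
The determinant is a rational polynomial of degree at most $3N$ in five variables, and interpolation computes it in polynomial time.

For a fixed number of real variables, quantifier elimination takes time polynomial in the number, degrees and coefficient lengths of the polynomials [15]. Together with univariate root isolation, it describes the feasible values of $t$ as a finite union of points and intervals with algebraic endpoints. This decides feasibility and yields $t^\star$.

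Since $t^\star$ is a positive root of a nonzero integer polynomial of polynomial size, $|\log t^\star|$ is polynomially bounded. The entries of $A_j(t)$ are quadratic in $t$, so $\varphi$ has a Lipschitz constant of polynomial bit length on $[0,t^\star]$. Refining the root therefore gives a rational $t\in(0,t^\star]$ with $t^\star-t\le\zeta$ and $\varphi(t)\ge-\zeta/2$.

Within its affine hull, $\mathcal D$ lies between the balls of radii $1/N$ and $1$ about $I/N$, and it has a polynomial-time separation routine. Over such a set, the ellipsoid method maximizes a minimum of rational linear functions to within $\zeta/2$ in time polynomial in the data length and $\log(1/\zeta)$ [16]. We obtain $X\in\mathcal D$ with $A_j(t)\bullet X\ge-\zeta$ for all $j$. By (6), $W=t^2X$ has the required properties. ∎

## References

[1] Y. Huang, Q. Li, W.-K. Ma, and S. Zhang, "Robust multicast beamforming for spectrum sharing-based cognitive radios," *IEEE Trans. Signal Process.*, vol. 60, no. 1, pp. 527–533, 2012.

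[2] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, vol. 54, no. 6, pp. 2239–2251, 2006.

[3] K. T. Phan, S. A. Vorobyov, N. D. Sidiropoulos, and C. Tellambura, "Spectrum sharing in wireless networks via QoS-aware secondary multicast beamforming," *IEEE Trans. Signal Process.*, vol. 57, no. 6, pp. 2323–2335, 2009.

[4] W. Ai, Y. Huang, and S. Zhang, "New results on Hermitian matrix rank-one decomposition," *Math. Program.*, vol. 128, pp. 253–283, 2011.

[5] Y. Huang and S. Zhang, "Complex matrix decomposition and quadratic programming," *Math. Oper. Res.*, vol. 32, no. 3, pp. 758–768, 2007.

[6] Y. H. Au-Yeung and Y. T. Poon, "A remark on the convexity and positive definiteness concerning Hermitian matrices," *Southeast Asian Bull. Math.*, vol. 3, pp. 85–92, 1979.

[7] W. Ai, W. Liang, and J. Yuan, "On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints," *Math. Program.*, vol. 211, pp. 5–48, 2025. Numbering as in arXiv:2304.04174.

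[8] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, pp. 339–358, 1998.

[9] Y. Huang and D. P. Palomar, "Rank-constrained separable semidefinite programming with applications to optimal beamforming," *IEEE Trans. Signal Process.*, vol. 58, no. 2, pp. 664–678, 2010.

[10] H. N. Tuan and N. Q. Huy, "Hidden convexity of the joint range of three quadratic forms and applications," arXiv:2610.30706, 2026.

[11] C. Davis, "The Toeplitz–Hausdorff theorem explained," *Canad. Math. Bull.*, vol. 14, pp. 245–246, 1971.

[12] P. Binding, "Hermitian forms and the fibration of spheres," *Proc. Amer. Math. Soc.*, vol. 94, pp. 581–584, 1985.

[13] S. A. Vorobyov, A. B. Gershman, and Z.-Q. Luo, "Robust adaptive beamforming using worst-case performance optimization: A solution to the signal mismatch problem," *IEEE Trans. Signal Process.*, vol. 51, no. 2, pp. 313–324, 2003.

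[14] L. Porkolab and L. Khachiyan, "On the complexity of semidefinite programs," *J. Global Optim.*, vol. 10, pp. 351–365, 1997.

[15] G. E. Collins, "Quantifier elimination for real closed fields by cylindrical algebraic decomposition," in *Automata Theory and Formal Languages*, Lecture Notes in Computer Science, vol. 33, Springer, 1975, pp. 134–183.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
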